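# A short proof of finite termination of the explicit exchange algorithm with second-order cone constraints under uniform strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** Hayashi and Wu proved that their explicit exchange algorithm for linear semi-infinite programs with a second-order cone constraint stops after finitely many iterations. We give a short proof of this theorem from a subset of their hypotheses: the subproblems have unique primal solutions and no duality gap, and the iterates are bounded and uniformly strictly complementary. The proof sums one inequality, in which the objective value and the rank of the iterate both telescope. It needs no subsequences and no case analysis on the position of the iterates in the cone, and it gives an explicit iteration bound. Under the same hypotheses, we also reprove their theorem on the accuracy of the output.

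## 1 Introduction

A semi-infinite program has finitely many variables and infinitely many constraints. We consider the linear one with a second-order cone (SOC) constraint (LSSIP),

$$
\begin{aligned}
\text{Minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal K^n,\quad a(t)^\top x-b(t)\ge 0\ \ (\forall t\in T).
\end{aligned}\tag{1.1}
$$

Here $c\in\Re^n$, $a:T\to\Re^n$, $b:T\to\Re$, and

$$
\mathcal K^n:=\{x=(x_1,\tilde x)\in\Re\times\Re^{n-1}\mid x_1\ge\|\tilde x\|\}.
$$

We take $n\ge2$; the case $n=1$ is covered by the remark in Section 3. No topology on $T$ and no continuity of $a$ or $b$ will be used.

Exchange methods solve a sequence of finite relaxations, adding violated constraints and deleting others. Topkis [7] gave conditions under which a cutting-plane method may delete inactive constraints, and Lai and Wu [4] proposed an explicit algorithm of this kind for linear semi-infinite programs. Hayashi and Wu [2] extended it to (1.1) and proved finite termination under assumptions on the generated sequence.

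Later analyses benefit from curvature. Okuno, Hayashi and Fukushima [5] treat conic constraints with a strictly convex objective, and otherwise regularize the algorithm. Oustry and Cerulli [6] obtain convergence rates for a strongly convex objective. These results do not cover the unmodified algorithm for (1.1). Hayashi, Wu and Zhang [3] treat convex problems with SOC constraints. According to their abstract, they again rely on spectral factorization when strict convexity is absent.

The purpose of this paper is to simplify the proof of the main theorem of Hayashi and Wu [2, Theorem 3.1]. Their proof is by contradiction. It passes to a convergent subsequence and shows, in four cases, that two consecutive late iterates have the same pattern of positive spectral values. Three further cases then give the contradiction. We observe that *the pattern need not stabilize*. It enters the estimate only through the difference of the ranks of consecutive iterates, and these differences telescope. The two regularity conditions B(d) and B(e) of [2], which served to stabilize the pattern, can therefore be dropped.

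Several ingredients are due to [2]. These are the common spectral frame of a complementary pair (Proposition 2.3 there; see also [1]), the two formulas for the increment of the objective (Lemma 3.2 there), and the idea of comparing the two inner products that occur in those formulas. We reprove what we use. Our contribution is Proposition 2.2 and the way it is applied in Section 3.

Section 2 contains the facts about the cone. Section 3 recalls the algorithm and proves the two theorems. Section 4 closes with some remarks.

## 2 Preliminaries

We write $p\preceq q$ if $q-p\in\mathcal K^n$. By the Cauchy–Schwarz inequality, vectors in $\mathcal K^n$ have nonnegative inner products. Since $p'^\top q'-p^\top q=(p'-p)^\top q'+p^\top(q'-q)$, it follows that

$$
0\preceq p\preceq p',\quad 0\preceq q\preceq q'\quad\Longrightarrow\quad 0\le p^\top q\le p'^\top q'.\tag{2.1}
$$

### 2.1 Spectral factorization of a complementary pair

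We call $(x,z)$ a *complementary pair* if $x,z\in\mathcal K^n$ and $x^\top z=0$. As in [2], its spectral coordinates are the nonnegative numbers

$$
\hat x_i:=\frac{x_1+(-1)^i\|\tilde x\|}{\sqrt2},\qquad \hat z_i:=\frac{z_1-(-1)^i\|\tilde z\|}{\sqrt2}\qquad(i=1,2).
$$

The *rank* $r(x)\in\{0,1,2\}$ is the number of indices $i$ with $\hat x_i>0$. We put $e:=(\sqrt2,0)\in\Re\times\Re^{n-1}$.

**Proposition 2.1** *For every complementary pair $(x,z)$, there are orthonormal vectors $\hat e_1,\hat e_2\in\mathcal K^n$ such that*

$$
\hat e_1+\hat e_2=e,\qquad x=\hat x_1\hat e_1+\hat x_2\hat e_2,\qquad z=\hat z_1\hat e_1+\hat z_2\hat e_2 .
$$

*Moreover, $\hat x_i\hat z_i=0$ for $i=1,2$.*

**Proof.** We have $0=x^\top z\ge\|\tilde x\|\|\tilde z\|+\tilde x^\top\tilde z\ge0$. By the equality case of the Cauchy–Schwarz inequality, there is a unit vector $\xi$ with $\tilde x=\|\tilde x\|\xi$ and $\tilde z=-\|\tilde z\|\xi$. The vectors $\hat e_i:=(1,(-1)^i\xi)/\sqrt2$ have the required properties. The last claim follows from $\hat x_1\hat z_1+\hat x_2\hat z_2=x^\top z=0$. ∎

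### 2.2 Comparison of two complementary pairs

For $\delta,M>0$, we say that a complementary pair is *$(\delta,M)$-strict* if

$$
\delta\le\max\{\hat x_i,\hat z_i\}\le M\qquad(i=1,2).
$$

The next proposition contains all the geometry that the termination proof needs.

**Proposition 2.2** *Let $(x,z)$ and $(x',z')$ be $(\delta,M)$-strict complementary pairs. Then the following hold.*

(a) $z'^\top x\le (M/\delta)^2\,z^\top x'+M^2\big(r(x)-r(x')\big)$.

(b) *If $z'^\top x=z^\top x'=0$, then $(\delta/M)\,x\preceq x'$.*

**Proof.** Let $u$ be the sum of the $\hat e_i$ with $\hat x_i>0$, and let $w$ be the sum of the remaining $\hat e_i$. By Proposition 2.1 and strictness, we have $u,w\in\mathcal K^n$ and

$$
u+w=e,\quad u^\top w=0,\quad e^\top u=r(x),\quad \delta u\preceq x\preceq Mu,\quad \delta w\preceq z\preceq Mw .
$$

Define $u',w'$ from $(x',z')$ in the same way.

By (2.1), we have $z'^\top x\le M^2w'^\top u$ and $\delta^2w^\top u'\le z^\top x'$. These inequalities give (a), because

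$$
w'^\top u-w^\top u'=(e-u')^\top u-(e-u)^\top u'=r(x)-r(x').
$$

Under the hypothesis of (b), (2.1) gives $w'^\top u=w^\top u'=0$. Hence

$$
\|u-u'\|^2=(u-u')^\top(w'-w)=0,
$$

and so $(\delta/M)x\preceq\delta u=\delta u'\preceq x'$. ∎

## 3 Explicit exchange algorithm

For a finite set $E\subseteq T$, let LSOCP$(E)$ be problem (1.1) with $T$ replaced by $E$. Its dual DLSOCP$(E)$ is

$$
\begin{aligned}
\text{Maximize}\quad & \sum_{t\in E}\nu(t)b(t)\\
\text{subject to}\quad & \nu(t)\ge0\ \ (t\in E),\quad c-\sum_{t\in E}\nu(t)a(t)\in\mathcal K^n .
\end{aligned}
$$

We denote the optimal values of LSOCP$(E)$ and (1.1) by $V_P(E)$ and $V_P(T)$, with $V_P(T)=+\infty$ if (1.1) is infeasible. The algorithm of [2] is as follows. As there, the solutions it calls for are presumed to exist.

**Algorithm 3.1**

> **Step 0** Fix $\gamma>0$ and a finite set $E^0=\overline E^0\subseteq T$. Let $x^0$ solve LSOCP$(E^0)$, and put $k:=0$.
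>
> **Step 1** If $a(t)^\top x^k-b(t)\ge-\gamma$ for every $t\in T$, stop and output $x^k$. Otherwise pick $t^k_{\rm new}\in T$ violating this inequality, and put $\overline E^{k+1}:=E^k\cup\{t^k_{\rm new}\}$.
>
> **Step 2** Let $x^{k+1}$ solve LSOCP$(\overline E^{k+1})$, and let $\nu_{k+1}$ solve DLSOCP$(\overline E^{k+1})$.
>
> **Step 3** Put $E^{k+1}:=\{t\in\overline E^{k+1}\mid\nu_{k+1}(t)>0\}$, increase $k$ by one, and go to Step 1.

For $k\ge1$, we use the notation

$$
y^k(t):=a(t)^\top x^k-b(t),\qquad z^k:=c-\sum_{t\in E^k}\nu_k(t)a(t),\qquad \Delta_k:=c^\top(x^{k+1}-x^k).
$$

Dual feasibility gives $z^k\in\mathcal K^n$. The assumptions below concern only the iterations that the algorithm actually performs.

**Assumption A** *(i) For all $k\ge0$, LSOCP$(\overline E^k)$ has a unique solution. (ii) For all $k\ge1$, LSOCP$(\overline E^k)$ and DLSOCP$(\overline E^k)$ have the same optimal value.*

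Let $k\ge1$. Assumption A(ii) says that $c^\top x^k=\sum_{t\in E^k}\nu_k(t)b(t)$. Together with the definition of $z^k$, this gives

$$
c^\top(x-x^k)=(z^k)^\top x+\sum_{t\in E^k}\nu_k(t)\big(a(t)^\top x-b(t)\big)\qquad(\forall x\in\Re^n).\tag{3.1}
$$

If $x$ is feasible for LSOCP$(E^k)$, every term on the right is nonnegative. Thus $c^\top x^k=V_P(E^k)$. Taking $x=x^k$ gives the complementarity conditions

$$
(z^k)^\top x^k=0,\qquad y^k(t)=0\quad(\forall t\in E^k).\tag{3.2}
$$

**Assumption B** *There are $\delta,M>0$ such that, for all $k\ge1$,*

(a) $\|x^k\|\le M$;

(b) *$\nu_k(t)\ge\delta$ for all $t\in E^k$;*

(c) *the complementary pair $(x^k,z^k)$ is $(\delta,M)$-strict.*

Each of these conditions is part of Assumptions A and B of [2]. We have omitted uniqueness of the dual solutions, the separate bound on $\|z^k\|$, and the regularity conditions B(d) and B(e) on the vectors $a(t)$, $t\in E^k$. Hence the theorems below contain Theorems 3.1 and 3.2 of [2].

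**Lemma 3.1** *Suppose that Assumptions A and B hold. If $k\ge1$ and $x^{k+1}$ is generated, then*

(a) $0\le(z^k)^\top x^{k+1}\le\Delta_k$,

(b) $\gamma\delta\le\Delta_k+(z^{k+1})^\top x^k$.

**Proof.** The point $x^{k+1}$ is feasible for LSOCP$(E^k)$, so (a) follows from (3.1) with $x=x^{k+1}$.

For (b), apply (3.1) at iteration $k+1$ with $x=x^k$. Since $E^{k+1}\subseteq E^k\cup\{t^k_{\rm new}\}$ and $y^k$ vanishes on $E^k$, we obtain

$$
\Delta_k+(z^{k+1})^\top x^k=-\nu_{k+1}(t^k_{\rm new})\,y^k(t^k_{\rm new}).\tag{3.3}
$$

We have $y^k(t^k_{\rm new})<-\gamma$. By Assumption B(b), it therefore suffices to show that $\nu_{k+1}(t^k_{\rm new})\ne0$.

Suppose that $\nu_{k+1}(t^k_{\rm new})=0$. By (3.3) and (a), the nonnegative numbers $\Delta_k$, $(z^{k+1})^\top x^k$ and $(z^k)^\top x^{k+1}$ are all zero. With $\theta:=\delta/M$, Proposition 2.2(b) gives $\theta x^k\preceq x^{k+1}$. Consequently

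$$
\bar x:=(1+\theta)x^{k+1}-\theta x^k\in\mathcal K^n .
$$

On $\overline E^{k+1}$ we have $y^k\le0\le y^{k+1}$, so $\bar x$ is feasible for LSOCP$(\overline E^{k+1})$. It is optimal, since $\Delta_k=0$. It differs from $x^{k+1}$, since $y^k(t^k_{\rm new})<0\le y^{k+1}(t^k_{\rm new})$ shows that $x^k\ne x^{k+1}$. This contradicts Assumption A(i). ∎

We can now prove the main theorem.

**Theorem 3.1** *Suppose that Assumptions A and B hold. Then Algorithm 3.1 stops after finitely many iterations. More precisely, every generated iterate $x^N$ satisfies*

$$
N\le1+\frac{2M}{\gamma\delta}\left[\Big(1+\frac{M^2}{\delta^2}\Big)\|c\|+M\right].\tag{3.4}
$$

**Proof.** We may assume $N\ge2$. For $1\le k<N$, apply in turn Lemma 3.1(b), Proposition 2.2(a) and Lemma 3.1(a) to get

$$
\gamma\delta\le\Delta_k+(z^{k+1})^\top x^k\le\Big(1+\frac{M^2}{\delta^2}\Big)\Delta_k+M^2\big(r(x^k)-r(x^{k+1})\big).
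$$

Summing over $k$ yields

$$
(N-1)\gamma\delta\le\Big(1+\frac{M^2}{\delta^2}\Big)c^\top(x^N-x^1)+M^2\big(r(x^1)-r(x^N)\big).
$$

Since $c^\top(x^N-x^1)\le2M\|c\|$ and $r(x^1)-r(x^N)\le2$, we obtain (3.4). ∎

For completeness, we also prove the companion theorem on the accuracy of the output. The argument is a standard one based on compact level sets.

**Theorem 3.2** *For each $\gamma>0$, consider a run of Algorithm 3.1 satisfying Assumptions A and B, where $\delta$ and $M$ may depend on $\gamma$. Let $x(\gamma)$ be its output and $E(\gamma)$ its last set $E^k$. Then $V_P(E(\gamma))\to V_P(T)$ as $\gamma\to0$. If (1.1) has a unique solution $x^*$, then also $x(\gamma)\to x^*$.*

**Proof.** We have $c^\top x(\gamma)=V_P(E(\gamma))\le V_P(T)$. For $\alpha\in\Re$ and $\gamma\ge0$, define the closed set

$$
L_\gamma(\alpha):=\{x\in\mathcal K^n\mid c^\top x\le\alpha,\ \ a(t)^\top x-b(t)\ge-\gamma\ (\forall t\in T)\}.
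$$

This set is bounded. Otherwise, normalizing a sequence in it whose norms tend to infinity gives, in the limit along a subsequence, a unit vector $d\in\mathcal K^n$ with $c^\top d\le0$ and $a(t)^\top d\ge0$ for all $t\in T$. In any of the runs, $x^0+d$ would then be a second solution of LSOCP$(E^0)$, contrary to Assumption A(i). Thus the sets $L_\gamma(\alpha)$ are compact, and they decrease to $L_0(\alpha)$ as $\gamma\downarrow0$.

If $\alpha<V_P(T)$, then $L_0(\alpha)$ is empty, and hence so is $L_\gamma(\alpha)$ for all small $\gamma$. For such $\gamma$, the stopping rule forces $c^\top x(\gamma)>\alpha$. This proves the first claim.

If $x^*$ is the unique solution, take $\alpha=V_P(T)$. Then $x(\gamma)\in L_\gamma(\alpha)$, and these compact sets decrease to $\{x^*\}$. This proves the second claim. ∎

**Remark** Two variants are covered by the same proofs.

(i) Step 1 may add finitely many indices with $a(t)^\top x^k-b(t)<-\gamma$. The right side of (3.3) then becomes a sum over the new indices. It is at least $\gamma\delta$ unless all their multipliers vanish, and that possibility is excluded as before.

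(ii) The cone may be a product $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, provided that Assumption B(c) is imposed on each block. Apply Proposition 2.1 blockwise; a block with $n_j=1$ uses the single frame vector $1$ and its own scalar coordinate. This gives at most $2m$ orthonormal vectors in the cone whose sum $e$ does not depend on the pair, which is all that Proposition 2.2 needs. The rank is now at most $2m$, so (3.4) holds with the last term $M$ in the bracket replaced by $mM$. The product case is raised as a future problem in [2, Section 5]; we claim no priority for it over later work.

## 4 Concluding Remarks

Under Assumptions A and B, each iteration after the first increases the quantity

$$
(1+M^2/\delta^2)\,c^\top x^k-M^2r(x^k)
$$

by at least $\gamma\delta$. This quantity is bounded, so the algorithm must stop.

As in [2], the assumptions concern the generated sequence and not the data of the problem alone. In particular, (3.4) is a bound of order $1/\gamma$ only when $\delta$ and $M$ can be chosen independently of $\gamma$. We have not addressed which conditions on $a$, $b$ and $c$ guarantee this.
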